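\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\C}{\mathcal{C}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{\texttt{top}}
\DeclareMathOperator{\diam}{diam}

\title{Which Geodesic Spaces Admit Few Representative Proxies?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of proxies is $\theta$-representative if every possible voter's favorite candidate lies within distance $\theta$ of the favorite of her nearest proxy. Anshelevich, Fitzsimmons, Vaish and Xia showed that $O(1/\theta)$ proxies suffice on the unit interval, however many candidates there are, and asked about other metric spaces. We answer this question for all geodesic spaces when the proxies are chosen among the candidates, and for networks and other semialgebraic geodesic spaces when the proxies are placed freely. In both cases, a bound independent of the candidates exists for every $\theta$ if and only if, for every $r>0$, finitely many \emph{hubs} meet a shortest path between any two points more than $r$ apart. When proxies are chosen among the candidates, a single parameter of the space gives their worst-case number up to a factor of $8$ in $\theta$, and a simple algorithm attains the upper bound. In particular, $4L/\theta$ proxies suffice in any network of total length $L\ge\theta$. By contrast, in a Euclidean disk of diameter one, $m$ candidates can require $m-1$ freely placed proxies for every $\theta<1$.
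\end{abstract}

\section{Introduction}

Suppose that voters must choose among a very large number of alternatives, such as budgets or sites for a facility, and that each voter prefers to hand her vote to a nearby representative. \citet{AFVX21} asked for a set of representatives, or \emph{proxies}, that can be appointed before anything is known about the voters. They call such a set \emph{$\theta$-representative} if a voter at any location finds that her nearest proxy supports a candidate within distance $\theta$ of her own favorite. On the interval $[0,1]$, they showed that $O(1/\theta)$ proxies are enough. The point of this bound is that it depends neither on the electorate nor on the number of candidates.

Few collective decisions are one-dimensional, and \citet{AFVX21} left other metric spaces open. The natural guess is that $1/\theta$ should become the number of balls of radius $\theta$ needed to cover the space, so that about $1/\theta^2$ proxies would serve the unit square. This guess is false. In the plane, no function of $\theta$ suffices. Yet some spaces homeomorphic to the two-dimensional sphere do have such a bound. So neither covering numbers nor topological dimension explains the result on the line.

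We show that the explanation lies in \emph{bottlenecks}. On the interval, about $1/r$ points meet every shortest path of length greater than $r$. We call the points of such a set \emph{hubs}. For proxies chosen among the candidates, a geodesic space admits boundedly many proxies at every accuracy exactly when it has a finite set of hubs at every scale. Hubs of this kind were introduced to explain fast route planning in road networks, and they underlie the notion of highway dimension.

The actual number of proxies is governed by a packing counterpart of hubs. The \emph{width} $w(r)$ of a space is the largest number of shortest paths, of a common length greater than $r$, such that the end of each path is strictly closer to its own start than to the start of any other.

\begin{table}[t]
\centering\small
\begin{tabular}{llccl}
\toprule
\textbf{Space} & \textbf{Proxies} & \textbf{Lower bound} & \textbf{Upper bound} & \\
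\midrule
Any geodesic space & restricted & $w(2\theta)$ & $w(\theta/4)$ & Thms.~\ref{thm:upper}, \ref{thm:lower}\\
Network of length $L$ & either & $w(2\theta)$ & $w(\theta/4)\le 4L/\theta$ & Cor.~\ref{cor:networks}\\
Semialgebraic, dimension $D$ & unrestricted & $w(2\theta)/D$ & $w(\theta/4)$ & Thm.~\ref{thm:unrestricted}\\
Euclidean ball, $D\ge2$ & either & $m-1$ & $m$ & Thm.~\ref{thm:euclid}\\
Cube $[0,1]^D$ with slack $\eta$ & restricted & \multicolumn{2}{c}{$\Theta_D\big(\theta^{-(D+1)/2}\eta^{-(D-1)/2}\big)$} & Thm.~\ref{thm:slack}\\
\bottomrule
\end{tabular}
\caption{Worst-case number of proxies. All spaces are geodesic, $\theta$ is less than the diameter, and $m$ is the number of candidates. The last row assumes $0<\eta\le\theta\le1/10$.}
\label{tab:results}
\end{table}

\paragraph{Our Contributions}
Following \citet{AFVX21}, we call proxies \emph{restricted} if they must be placed on candidates, and \emph{unrestricted} otherwise. Ties are broken by a fixed priority order. Table~\ref{tab:results} collects our bounds.

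\begin{itemize}
\item In every geodesic space, the worst-case number of restricted proxies lies between $w(2\theta)$ and $w(\theta/4)$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). One algorithm is therefore worst-case optimal in each space separately, up to a factor of $8$ in $\theta$ and with no loss in the number of proxies. On networks it runs in polynomial time.

\item The same bounds hold for unrestricted proxies in every network. If the space is semialgebraic and the proxies range over a semialgebraic space of dimension $D$, the lower bound loses only a factor of $D$ (Theorem~\ref{thm:unrestricted}). In a Euclidean ball of dimension at least two, some instances allow at most one proxy to be saved (Theorem~\ref{thm:euclid}).

\item In every geodesic space, the number of hubs needed at scale $10r$ is bounded by a universal function of the width at scale $r$ (Theorem~\ref{thm:hubs}). This yields our main result, the characterization by hubs, both for single spaces and for families of spaces (Theorem~\ref{thm:main}).

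\item A bound independent of the candidates returns in a Euclidean cube if voters accept candidates that are within an additive slack $\eta$ of optimal. We find its exact order for restricted proxies (Theorem~\ref{thm:slack}). On trees, we show that representative proxies also preserve the Condorcet winner of every odd electorate up to $2\theta$ (Proposition~\ref{prop:condorcet}).
\end{itemize}

\section{Related Work}

The model is due to \citet{AFVX21}. On the interval, they compute optimal arrangements in polynomial time, show that the worst case for restricted proxies is exactly $2(\lceil1/\theta\rceil-1)$, and bound the unrestricted case within a factor of $3/2$. Our constants are weaker than theirs on the interval. Our lower bounds for exact representation build on their observation that the boundary between two distant candidates must also be a boundary between two proxies. Other work on spatial proxy voting studies outcome quality or incentives for a given population \citep{GA15,CMMMO17,BM23}. We know of no earlier bounds for $\theta$-representation beyond the line.

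Restricted proxies resemble condensed nearest-neighbor classifiers \citep{Hart68}. There, nets give small subsets when the classes are separated by a margin \citep{GKN18}, and the second phase of our algorithm is such a net. Our voters fill the whole space, so there is no margin. Unrestricted proxies are related to fitting a Voronoi diagram to a given tessellation \citep{APPTT13}. The exponent $(D-1)/2$ in Theorem~\ref{thm:slack} comes from the same second-order effect as in the approximation of convex bodies by \citet{Dudley74}.

Small sets that meet all long shortest paths are the transit nodes of \citet{BFSS07}. Their local version defines highway dimension \citep{AFGW10}; see \citet{FF25} for a recent treatment. Width is a global, multi-source relative of the skeleton dimension of \citet{KV17}, and the easy direction of Theorem~\ref{thm:hubs} parallels their proof that skeleton dimension is at most highway dimension. Our contribution is the converse.

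That converse rests on a lemma about matrices. The largest order of a submatrix with a unique optimal assignment is known as the \emph{tropical rank} \citep{DSS05}. Lemma~\ref{lem:matrix} says that a tropical analogue of a large fooling set \citep{DHS96} forces large tropical rank. Hubs correspond to a min-plus factorization, and the size of such a factorization is not bounded in terms of tropical rank for general matrices \citep{DSS05}. Our proof gets around this by cutting shortest paths in half.

\section{Preliminaries}

Write $[n]=\{1,\dots,n\}$. Throughout, $(X,d)$ is a \emph{geodesic} metric space: any two points $x,y$ are joined by an isometric copy of $[0,d(x,y)]$, called a geodesic. The union of all these geodesics is
\[
I(x,y)=\{z\in X: d(x,z)+d(z,y)=d(x,y)\}.
\]
Examples include convex sets in normed spaces, closed connected Riemannian manifolds, and networks. A \emph{network} is a finite connected graph with positive edge lengths, including all points along its edges, with the shortest-path metric. Two points are \emph{$\theta$-close} if their distance is at most $\theta$, and \emph{$\theta$-far} otherwise.

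\paragraph{Candidates and voters:}
The candidates form a finite nonempty set $\C\subseteq X$. Every point of $X$ is a possible voter.

\paragraph{Proxies:}
An \emph{arrangement} is a finite nonempty set $\P$ in a metric space $Y$ that contains $X$ isometrically. We call $Y$ the \emph{host}, and take $Y=X$ unless stated otherwise. The original model has $X=[0,1]$ and $Y=\R$. An arrangement is \emph{restricted} if $\P\subseteq\C$.

Fix any linear order on $Y$. The \emph{nearest} point of a finite set always means the earliest point among those at minimum distance. We write $\tp(z)$ for the candidate nearest to $z$, and $p^v$ for the proxy nearest to voter $v$.

\begin{definition}[\textbf{$\theta$-representation}; \citealp{AFVX21}]
An arrangement is \emph{$\theta$-representative} if $d(\tp(v),\tp(p^v))\le\theta$ for all $v\in X$.
\end{definition}

Let $\rho(\theta)$ be the supremum, over all $\C$, of the minimum size of a restricted $\theta$-representative arrangement. Define $\rho_Y(\theta)\le\rho(\theta)$ in the same way for unrestricted arrangements in $Y$. One proxy suffices if $\theta\ge\diam X$, so we assume $0<\theta<\diam X$.

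\begin{definition}[\textbf{Width and hubs}]
Pairs $(x_1,y_1),\dots,(x_n,y_n)$ of points of $X$ are \emph{parallel lanes of length $\ell$} if
\[
d(x_i,y_i)=\ell\quad\text{for all } i,\qquad d(x_i,y_j)>\ell\quad\text{for all } i\ne j.
\]
For $r>0$, the \emph{width} $w(r)$ is the supremum of the number of parallel lanes of a length greater than $r$. The \emph{hub number} $h(r)$ is the minimum size of a set that meets $I(x,y)$ whenever $d(x,y)>r$. If no finite set does so, then $h(r)=\infty$.
\end{definition}

\subsection*{Basic Properties and Examples}

Let $S\subseteq X$ be finite. The \emph{cell} of $p\in S$ is the set of points of $X$ whose nearest point in $S$ is $p$. If $v$ is in this cell, then so is every $u\in I(v,p)$. Indeed, if $q$ beat $p$ at $u$, then $d(v,q)\le d(v,u)+d(u,q)\le d(v,p)$, with equality only if $q$ precedes $p$, so $q$ would beat $p$ at $v$. In particular, cells are connected.

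Our first lemma builds lanes by sliding points along geodesics.

\begin{lemma}\label{lem:slide}
Let $x_i,y_i\in X$ and $s_i\ge0$ for $i\in[n]$. Suppose that $d(x_i,y_i)-s_i>r$ for all $i$, and that
\begin{equation}\label{eq:slide}
d(x_i,y_i)-s_i<d(x_j,y_i)-s_j\qquad\text{for all } i\ne j.
\end{equation}
Then $w(r)\ge n$.
\end{lemma}
\begin{proof}
Put $\ell_i=d(x_i,y_i)-s_i$ and $\ell=\min_i\ell_i>r$. On a geodesic from $x_i$ to $y_i$, let $x_i'$ and $y_i'$ be the points at distances $s_i$ and $s_i+\ell$ from $x_i$. Then $d(x_i',y_i')=\ell$. For $j\ne i$, we have $d(x_j',y_i')\ge d(x_j,y_i)-s_j-(\ell_i-\ell)>\ell$.
\end{proof}

Call $p\in S$ \emph{$r$-deep in $S$} if its cell contains a point at distance greater than $r$ from $p$.

\begin{lemma}\label{lem:deep}
Let $S\subseteq X$ be finite.
\begin{enumerate}
\item[(a)] If $|S|\ge2$ and $p\in S$ is $2r$-far from all other points of $S$, then $p$ is $r$-deep in $S$.
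\item[(b)] If all points of $S$ are $r$-deep in $S$, then $|S|\le w(r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), travel slightly more than $r$ from $p$ along a geodesic to another point of $S$. The point reached is still strictly closest to $p$.

For (b), list $S$ in priority order as $x_1,\dots,x_n$, and choose $y_i$ in the cell of $x_i$ with $d(x_i,y_i)>r$. Then $d(x_i,y_i)\le d(x_j,y_i)$ for all $j$, strictly if $j<i$. Lemma~\ref{lem:slide} applies with $s_i=(n-i)\eps$ for small $\eps>0$.
\end{proof}

Given parallel lanes, write $I_i=I(x_i,y_i)$, and call $d(x_i,z)$ the \emph{height} of $z\in I_i$.

\begin{lemma}\label{lem:apart}
Consider parallel lanes of length $\ell$, and let $\sigma>0$ satisfy $d(x_i,y_j)\ge\ell+\sigma$ for all $i\ne j$. If $i\ne j$, and $z\in I_i$ and $z'\in I_j$ have heights $s$ and $s'$, then $d(z,z')\ge|s-s'|+\sigma$. In particular, the sets $I_i$ are disjoint.
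\end{lemma}
\begin{proof}
By symmetry assume $s\le s'$. Then $\ell+\sigma\le d(x_i,y_j)\le s+d(z,z')+(\ell-s')$.
\end{proof}

\begin{example}[\textbf{Intervals and grids}]\label{ex:grid}
In $[0,1]$, disjoint segments of equal length with alternating orientations are parallel lanes. Together with Lemma~\ref{lem:apart}, this gives $w(r)=\lceil1/r\rceil-1$. In an $n\times n$ grid network scaled to side length one, the rows are parallel lanes. Hence $w(r)\ge n$ for all $r<1$, although the covering numbers of these grids are bounded independently of $n$.
\end{example}

\section{Restricted Positioning of Proxies}

\subsection{Algorithm and Upper Bound for Restricted Positioning}\label{sec:alg}

A voter who is close to her favorite candidate is well served by any net of the candidates. A voter who is far from all candidates is harder to serve, because removing her favorite may send her in a different direction altogether. The algorithm therefore keeps the favorites of all such voters. Put $r=\theta/4$.

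\begin{quote}
\textbf{Phase 1.} Let $\P$ be the set of candidates that are $r$-deep in $\C$.

\textbf{Phase 2.} While some candidate is $2r$-far from every point of $\P$, add it to $\P$.
\end{quote}

\begin{theorem}[\textbf{Upper bound}]\label{thm:upper}
In every geodesic space, the algorithm returns a restricted $\theta$-representative arrangement of size at most $w(\theta/4)$. On networks with rational data, it runs in polynomial time.
\end{theorem}
\begin{proof}
Let $v$ be a voter and let $c=\tp(v)$. If $d(v,c)>r$, then $c\in\P$ and so $p^v=c$. Otherwise, Phase 2 ensures that some proxy is within $2r$ of $c$. Hence $d(v,p^v)\le3r$ and $d(c,p^v)\le4r=\theta$. As $\tp(p^v)=p^v$, the arrangement is $\theta$-representative.

We have $w(r)\ge1$ because $r<\diam X$, so assume $|\P|\ge2$. A proxy from Phase 1 is $r$-deep in $\P$, since its cell in $\P$ contains its cell in $\C$. A proxy from Phase 2 is $2r$-far from all other proxies, whether earlier or later, so it is $r$-deep in $\P$ by Lemma~\ref{lem:deep}(a). Lemma~\ref{lem:deep}(b) gives $|\P|\le w(r)$.

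In a network, subdivide the edges at the candidates, and compute $\tp(u)$ and $d(u,\C)$ for each vertex $u$. Along an edge $uu'$ of length $e$, the distance to $\C$ rises to a peak of $(d(u,\C)+d(u',\C)+e)/2$ and then falls. The favorite is $\tp(u)$ before the peak, $\tp(u')$ after it, and one of the two at the peak. Thus $c$ is $r$-deep exactly when some edge with an endpoint in its cell has a peak above $r$. Both phases therefore take polynomial time.
\end{proof}

\subsection{Lower Bound for Restricted Positioning}\label{sec:lower}

Fix $n$ parallel lanes of length $\ell>2\theta$. Choose $\sigma$ as in Lemma~\ref{lem:apart}, small enough that $\ell-\sigma>2\theta$. Let $\gamma_i:[0,\ell]\to X$ be a geodesic from $x_i$ to $y_i$. For $\beta\in(\ell-\sigma,\ell)^n$, consider the candidates
\[
\C_\beta=\{x_1,\dots,x_n\}\cup\{\gamma_1(\beta_1),\dots,\gamma_n(\beta_n)\}.
\]
The next lemma shows that a representative arrangement records all $n$ real parameters exactly.

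\begin{lemma}\label{lem:readout}
Let $\P\subseteq Y$ be $\theta$-representative for $\C_\beta$, and let $\P_i=\{p\in\P: d(\tp(p),x_i)\le\theta\}$. Then, for every $i\in[n]$,
\begin{equation}\label{eq:readout}
\beta_i=2\inf\{d(x_i,z): z\in I_i,\ p^z\notin\P_i\}.
\end{equation}
\end{lemma}
\begin{proof}
Write $b_j=\gamma_j(\beta_j)$, and let $z\in I_i$ have height $s$. For $j\ne i$, Lemma~\ref{lem:apart} gives
\[
d(z,x_j)>s\qquad\text{and}\qquad d(z,b_j)\ge|\beta_j-s|+\sigma>|\beta_i-s|.
\]
Also $d(z,b_i)\ge|\beta_i-s|$, with equality if $z=\gamma_i(s)$.

If $s<\beta_i/2$, it follows that $\tp(z)=x_i$, and so $p^z\in\P_i$. If $s>\beta_i/2$ and $z=\gamma_i(s)$, then $\tp(z)=b_i$. In that case $\tp(p^z)$ is $\theta$-close to $b_i$, and since $d(x_i,b_i)>2\theta$, we get $p^z\notin\P_i$.
\end{proof}

\begin{theorem}[\textbf{Lower bound for restricted proxies}]\label{thm:lower}
In every geodesic space, $\rho(\theta)\ge w(2\theta)$.
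\end{theorem}
\begin{proof}
Take $n$ lanes as above. A restricted proxy is its own favorite, so the right side of \eqref{eq:readout} depends only on the set $\P$. Hence each set $\P$ is a restricted $\theta$-representative arrangement for at most one $\beta$.

Draw $\beta_1,\dots,\beta_n$ independently and uniformly from a set of $n4^n$ values in $(\ell-\sigma,\ell)$. Fix $i$ and condition on all coordinates other than $\beta_i$. This fixes the $2n-2$ candidates outside $I_i$. Each of their $4^{n-1}$ subsets is representative for at most one value of $\beta_i$. So the probability that some restricted representative arrangement avoids $I_i$ is at most $1/(4n)$.

By a union bound, there is a $\beta$ for which every restricted representative arrangement meets all of the disjoint sets $I_1,\dots,I_n$.
\end{proof}

These two theorems also address the problem of minimizing $\theta$ for a given budget. If any method guarantees $\theta$-representation in $X$ with $k$ restricted proxies for all candidate sets, then our algorithm guarantees $8\theta$-representation with at most $k$ proxies.

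\section{Unrestricted Positioning of Proxies}

An unrestricted proxy has only as many degrees of freedom as the host has dimensions, whereas Lemma~\ref{lem:readout} asks the arrangement to record $n$ real numbers. To make this count rigorous, call $(X,Y)$ \emph{semialgebraic of dimension $D$} if $X\subseteq Y$ are semialgebraic subsets of some $\R^N$, the metric on $Y$ is a semialgebraic function, and $\dim Y=D$.

For instance, $X$ can be a convex polytope in $Y=\R^D$ with the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm. A network with $Y=X$ is semialgebraic of dimension one. To see this, subdivide it into a simple graph and draw it with straight edges in $\R^3$. On each pair of edges, the network distance is piecewise affine.

\subsection{Lower Bound for Networks and Semialgebraic Spaces}

\begin{theorem}[\textbf{Bounds for unrestricted proxies}]\label{thm:unrestricted}
If $X$ is geodesic and $(X,Y)$ is semialgebraic of dimension $D$, then $w(2\theta)/D\le\rho_Y(\theta)\le w(\theta/4)$.
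\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound we use two standard facts \citep[Chapter~2]{BCR98}. Sets defined by first-order formulas from semialgebraic data are semialgebraic, and semialgebraic maps do not increase dimension.

Take $n$ lanes as in Section~\ref{sec:lower}, and suppose that every $\C_\beta$ has a representative arrangement of size at most $k$. For $t\le k$ and $J=(J_1,\dots,J_n)$ with $J_i\subseteq[t]$, define a partial map $\Phi_{t,J}$ from $Y^t$ to $\R^n$ by
\[
\Phi_{t,J}(p_1,\dots,p_t)_i=2\inf\{d(x_i,z): z\in I_i,\ \text{the least $j$ minimizing $d(z,p_j)$ is not in } J_i\}.
\]
Its domain consists of the tuples for which all $n$ sets are nonempty. This map is semialgebraic, so its image has dimension at most $kD$.

Given $\beta$, list a representative arrangement for $\C_\beta$ in priority order as $p_1,\dots,p_t$, with $t\le k$, and let $J_i$ index $\P_i$. Lemma~\ref{lem:readout} gives $\Phi_{t,J}(p_1,\dots,p_t)=\beta$. Thus finitely many semialgebraic sets of dimension at most $kD$ cover an open cube in $\R^n$, and so $kD\ge n$.
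\end{proof}

Let $N(r)$ be the largest number of pairwise $r$-far points of $X$.

\begin{corollary}[\textbf{Networks and trees}]\label{cor:networks}
In a network of total length $L$,
\[
w(2\theta)\le\rho_X(\theta)\le\rho(\theta)\le w(\theta/4)\le4L/\theta.
\]
If the network is a tree, then also $N(4\theta)\le\rho_X(\theta)\le\rho(\theta)\le N(\theta/8)$.
\end{corollary}
\begin{proof}
Parallel lanes give disjoint paths by Lemma~\ref{lem:apart}, so $w(r)\le L/r$. The first claim now follows from Theorems~\ref{thm:upper} and~\ref{thm:unrestricted}. Lemma~\ref{lem:deep} gives $N(4\theta)\le\max\{1,w(2\theta)\}\le\rho_X(\theta)$.

It remains to show that $w(r)\le N(r/2)$ in a tree. Root the tree. Each lane of length greater than $r$ contains a descending path of length greater than $r/2$. If the lower ends of two such paths were within $r/2$ of each other, their lowest common ancestor would lie on both paths. This contradicts disjointness.
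\end{proof}

The lower bound uses only voters who have a unique closest candidate. The next example shows that these voters can always be served by few proxies if the host is arbitrary.

\begin{example}[\textbf{An infinite-dimensional host}]
Let $X$ be compact with diameter $\Delta$, and embed it in $Y=\ell_\infty(X)$ by $x\mapsto d(x,\cdot)$. Split $\C$ into at most $N(\theta/2)$ groups of diameter at most $\theta$. For each group $S$, place a proxy at the function $\Delta+d(\cdot,S)$. Its distance to any $x\in X$ is $\Delta+d(x,S)$. So its favorite lies in $S$, and it attracts every voter whose unique closest candidate lies in $S$.
\end{example}

\subsection{Lower Bound for Euclidean Space}

In Euclidean space, counting degrees of freedom gives an almost exact answer.

\begin{theorem}[\textbf{Almost one proxy per candidate}]\label{thm:euclid}
Let $X$ be a Euclidean ball of diameter one in $Y=\R^D$, where $D\ge2$. For every $\theta\in(0,1)$ and $m\ge2$, there are $m$ candidates for which every $\theta$-representative arrangement has at least $m-1$ proxies.
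\end{theorem}
\begin{proof}
Center $X$ at the origin, fix $a\in(\theta/2,1/2)$, and put $c_j=((-1)^ja,\,j\eps,\,0,\dots,0)$ for $j\in[m]$. For small $\eps>0$, the following hold:
\begin{enumerate}
\item[(i)] all candidates lie in the interior of $X$;
\item[(ii)] candidates whose indices have opposite parity are $\theta$-far;
\item[(iii)] the midpoint of $c_j$ and $c_{j+1}$ is strictly closer to these two candidates than to any other.
\end{enumerate}
These conditions are open. We may therefore perturb the candidates so that their $Dm$ coordinates are algebraically independent over $\mathbb{Q}$.

Let $\P$ be $\theta$-representative. We claim that the bisecting hyperplane $B_j$ of $c_j$ and $c_{j+1}$ is also the bisector of two proxies. Otherwise, some point of $B_j$ near their midpoint lies on no bisector of two proxies. All voters near that point use the same proxy. Some of them favor $c_j$ and others favor $c_{j+1}$. By (ii), no candidate is $\theta$-close to both, which is a contradiction.

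Thus $c_{j+1}$ is the reflection of $c_j$ in the bisector of two proxies. Its coordinates are rational functions over $\mathbb{Q}$ of the coordinates of these three points. By induction, all $Dm$ candidate coordinates lie in the field generated by the coordinates of $c_1$ and of $\P$. This field has transcendence degree at most $D(|\P|+1)$, so $|\P|\ge m-1$.
\end{proof}

\section{Spaces That Admit Few Proxies}

\subsection{Characterization by Hubs}

Few hubs clearly force small width. The converse is harder. Geodesics that need many hubs may cross one another, and even disjoint geodesics need not be parallel lanes. We will obtain lanes by pairing endpoints of some geodesics with midpoints of possibly different ones. The following lemma selects the pairing. An \emph{assignment} of a square matrix is a bijection from its rows to its columns, and its cost is the sum of the selected entries.

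\begin{lemma}\label{lem:matrix}
For every $k$ there is an integer $R(k)\ge k$ with the following property. If a real square matrix $A$ of order $R(k)$ satisfies
\begin{equation}\label{eq:fool}
A_{ii}+A_{jj}<A_{ij}+A_{ji}
\end{equation}
for all $i\ne j$, then some $k\times k$ submatrix of $A$ has a unique minimum-cost assignment.
\end{lemma}

The proof, in Appendix~\ref{app:matrix}, uses Ramsey's theorem to reduce $A$ to one of a few normal forms. The submatrix need not be principal.

\begin{theorem}[\textbf{Width versus hubs}]\label{thm:hubs}
There is a function $F:\mathbb{N}\to\mathbb{N}$ such that the following holds in every geodesic space and for every $r>0$. We have $w(r)\le h(r)$, and if $w(r)<k$ for an integer $k\ge2$, then $h(10r)<F(k)$.
\end{theorem}
\begin{proof}
The first inequality holds because the sets $I_i$ of parallel lanes are disjoint.

For the second, use Ramsey's theorem to choose $n=F(k)$ such that every $3$-coloring of the pairs in $[n]$ has a monochromatic set of size $R(k)$. Assuming $h(10r)\ge n$, we show that $w(r)\ge k$.

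\emph{Step 1: finding many geodesics.} We choose triples $(a_i,b_i,z_i)$ for $i=1,\dots,n$ in turn. As $i-1<h(10r)$, there are points with $d(a_i,b_i)>10r$ such that $I(a_i,b_i)$ avoids $z_1,\dots,z_{i-1}$. Let $z_i$ be the midpoint of a geodesic from $a_i$ to $b_i$. Put $A_{ij}=d(a_i,z_j)$ and $B_{ij}=d(b_i,z_j)$. For $j<i$, our choice and the triangle inequality give
\[
A_{ii}+B_{ii}<A_{ij}+B_{ij}\qquad\text{and}\qquad A_{jj}+B_{jj}\le A_{ji}+B_{ji}.
\]
Adding these shows that each pair $\{i,j\}$ satisfies \eqref{eq:fool} for at least one of $A$ and $B$.

\emph{Step 2: finding a unique optimal assignment.} Give $\{i,j\}$ the first color if $d(z_i,z_j)>2r$. Otherwise, give it the second color if it satisfies \eqref{eq:fool} for $A$, and the third color if it does not. Keep a monochromatic set of $R(k)$ indices. If it has the first color, then $w(r)\ge k$ by Lemma~\ref{lem:deep}. If not, we may assume, after possibly exchanging $A$ and $B$, that all remaining pairs satisfy \eqref{eq:fool} for $A$ and have $d(z_i,z_j)\le2r$. In particular, every remaining entry of $A$ exceeds $5r-2r=3r$.

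Lemma~\ref{lem:matrix} now gives points $y_1,\dots,y_k$ among the $a_i$, and $x_1,\dots,x_k$ among the $z_j$, such that matching each $y_i$ to $x_i$ is the unique assignment of minimum total distance.

\emph{Step 3: sliding to lanes.} We use the standard potentials for an assignment problem. In the complete digraph on $[k]$, give arc $i\to j$ the weight $d(x_j,y_i)-d(x_i,y_i)$. By uniqueness, every directed cycle has positive weight. This remains true after a small $\eps>0$ is subtracted from each arc. Shortest-path distances from a fixed vertex under the reduced weights then give numbers $s_i$ with
\[
s_j-s_i<d(x_j,y_i)-d(x_i,y_i)\qquad\text{for all } i\ne j.
\]
This is \eqref{eq:slide}. The right side is at most $d(x_i,x_j)\le2r$, so after adding a constant we have $0\le s_i\le2r$ for all $i$. Hence $d(x_i,y_i)-s_i>r$, and Lemma~\ref{lem:slide} gives $w(r)\ge k$.
\end{proof}

\begin{theorem}[\textbf{Characterization}]\label{thm:main}
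Let $\mathcal X$ be a family of geodesic spaces, possibly a single space. The following are equivalent, with all suprema taken over $\mathcal X$.
\begin{enumerate}
\item[(a)] For every $\theta>0$, $\sup\rho(\theta)<\infty$.
\item[(b)] For every $r>0$, $\sup w(r)<\infty$.
\item[(c)] For every $r>0$, $\sup h(r)<\infty$.
\end{enumerate}
If each $X\in\mathcal X$ comes with a host $Y$, and the pairs $(X,Y)$ are semialgebraic of bounded dimension, then these are also equivalent to:
\begin{enumerate}
\item[(d)] For every $\theta>0$, $\sup\rho_Y(\theta)<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\theta\ge\diam X$, then $\rho(\theta)=\rho_Y(\theta)=1$ and $w(2\theta)=0$, so such spaces do not affect the bounds. Theorems~\ref{thm:upper} and~\ref{thm:lower} give (a)$\Leftrightarrow$(b), Theorem~\ref{thm:hubs} gives (b)$\Leftrightarrow$(c), and Theorem~\ref{thm:unrestricted} gives (b)$\Leftrightarrow$(d).
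\end{proof}

All four conditions are therefore equivalent for any family of networks. By Example~\ref{ex:grid}, they can fail for planar networks with uniformly bounded covering numbers. The next two examples show that topology does not decide them either.

\begin{example}[\textbf{Normed spaces and manifolds}]
Let $X$ be a convex body in a normed space of finite dimension at least two. Let $e$ be a point of the unit ball of the norm with maximum Euclidean length, and let $u\ne0$ be orthogonal to $e$. Then $\|\ell e+tu\|>\ell$ whenever $\ell>0$ and $t\ne0$. So distinct translates along $u$ of a short segment in direction $e$ are parallel lanes.

Likewise, let $X$ be a closed connected Riemannian manifold of dimension at least two, and let $2\ell$ be less than the injectivity radius at a point $o$. For distinct unit vectors $u$, the pairs $(\exp_o(\ell u),\exp_o(2\ell u))$ are parallel lanes, because geodesics from $o$ to these points are unique.

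In both cases, $\rho(\theta)=\infty$ for all sufficiently small $\theta$.
\end{example}

\begin{example}[\textbf{A sphere with few proxies}]
The Brownian map is a random compact geodesic space that is almost surely homeomorphic to the two-dimensional sphere \citep{LGP08}. By Theorem~1.1 of \citet{MQ20}, the following holds almost surely for all sufficiently small $\eps$. If two geodesics have length at least $2\sqrt\eps$ and Hausdorff distance at most $\eps$, then each contains the midpoint of the other.

Given $r$, choose such an $\eps$ with $2\sqrt\eps<r$. By compactness, the geodesics of length greater than $r$ have a finite $\eps$-net in the Hausdorff metric. The midpoints of its members are hubs at scale $r$. So, almost surely, $\rho(\theta)<\infty$ for every $\theta>0$.
\end{example}

\subsection{Euclidean Space with Slack}

The obstruction in Theorem~\ref{thm:euclid} comes from voters who are almost indifferent between distant candidates. Call a candidate $c$ an \emph{$\eta$-favorite} of $v$ if $d(v,c)\le d(v,\C)+\eta$. Call a restricted arrangement \emph{$(\theta,\eta)$-representative} if, for every voter $v$, the proxy $p^v$ is $\theta$-close to some $\eta$-favorite of $v$. In a $D$-dimensional cube, an $\eta$-net of the candidates achieves this with $O_D(\eta^{-D})$ proxies. The optimal dependence on $\eta$ is much milder.

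\begin{theorem}[\textbf{Tight bound with slack}]\label{thm:slack}
Let $X=[0,1]^D$ with the Euclidean metric, and let $0<\eta\le\theta\le1/10$. In the worst case over $\C$, the minimum size of a restricted $(\theta,\eta)$-representative arrangement is
\[
\Theta_D\big(\theta^{-(D+1)/2}\,\eta^{-(D-1)/2}\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:slack}. The bound stays finite as $\eta\to0$ exactly when $D=1$.

\section{Representative Election Outcomes}

On the line, \citet{AFVX21} show that representing every voter also preserves the outcome of Condorcet rules. Condorcet winners exist on trees as well \citep{HT81,Demange82}, so the same question arises there. The difference is that the median may be a branch point occupied by no voter, and the median of the proxies need not be a proxy.

A \emph{profile} is a multiset of voters, each of whom ranks the candidates by distance and then by priority. Its \emph{proxy profile} replaces each $v$ by $p^v$.

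\begin{prop}\label{prop:condorcet}
Let $X$ be a tree network and let $\P\subseteq X$ be $\theta$-representative. For every profile of odd size, both the profile and its proxy profile have Condorcet winners, and the two winners are $2\theta$-close.
\end{prop}

The proof is in Appendix~\ref{app:condorcet}. Conversely, an arrangement that keeps the winner within $\theta$ for all one-voter profiles is $\theta$-representative. By Corollary~\ref{cor:networks}, the worst-case number of proxies needed on a tree to keep the Condorcet winner of every odd electorate within $\theta$ lies between $N(4\theta)$ and $N(\theta/16)$. This holds for both restricted and unrestricted positioning.

\section{Concluding Remarks}

Among geodesic spaces, the ability to represent all voters by a bounded subset of the candidates, at every accuracy, is equivalent to having finitely many hubs at every scale. Width measures how large the subset must be. In networks and other semialgebraic spaces, free placement does not change which spaces have this property.

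Three limitations remain. First, the function $F$ in Theorem~\ref{thm:hubs} comes from Ramsey's theorem and is a tower of exponentials of constant height. None of the bounds in Table~\ref{tab:results} depends on it, but a polynomial bound would also be of interest for route planning. Second, the factor of $8$ in $\theta$ may be improvable. Third, our arguments use voters along geodesics, so they do not characterize metric spaces that are not geodesic.

\clearpage
\appendix
\begin{center}\Large Appendix\end{center}

\section{Proof of Lemma~\ref{lem:matrix}}\label{app:matrix}

Both the hypothesis and the conclusion are unaffected by transposing $A$, or by adding a constant to a row or column. Choose $M\ge2k+2$ such that every $3$-coloring of the pairs in $[M]$ has a monochromatic set of size $2k+2$. Choose $R(k)\ge M$ such that every $9$-coloring of the $4$-subsets of $[R(k)]$ has a monochromatic set of size $M$.

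\paragraph{Reduction to a normal form}
Color each quadruple $i<i'<j<j'$ by two signs in $\{-,0,+\}$: the sign of
\[
A_{ij'}+A_{i'j}-A_{ij}-A_{i'j'},
\]
and the sign of the same expression for the transpose of $A$. Pass to a monochromatic set and renumber it, in order, as $[M]$.

Suppose that the first sign is positive. Consider rows $1,\dots,k$ and columns $k+1,\dots,2k$. Any assignment with an inversion is strictly improved by undoing that inversion, so the increasing assignment is the unique optimum. If the first sign is negative, the decreasing assignment is the unique optimum for the same reason. A nonzero second sign is handled by transposing. We may therefore assume that both signs are zero.

For $1<i<j<M$, the quadruple $(1,i,j,M)$ now gives $A_{ij}=A_{iM}+A_{1j}-A_{1M}$. This identity is trivial if $i=1$ or $j=M$, so it holds for all $i<j$. Similarly, $A_{ij}=A_{i1}+A_{Mj}-A_{M1}$ for all $i>j$. Subtract this last expression from every entry of $A$. There are then numbers $f_i,g_j$, for $i,j\in[M]$, such that
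\[
A_{ij}=0\quad\text{for } i>j,\qquad A_{ij}=f_i+g_j\quad\text{for } i<j.
\]
Every pair $i<j$ satisfies at least one of the three conditions below. By the choice of $M$, we may pass to $2k+2$ indices, again renumbered in order, whose pairs all satisfy the same condition.

\paragraph{Case 1: $f_i+g_j>0$ for all $i<j$}
Take rows $2,4,\dots,2k$ and columns $1,3,\dots,2k-1$. This submatrix is zero on and below its diagonal, and positive above it. Its diagonal is the only assignment of cost zero.

\paragraph{Case 2: $f_j+g_i<0$ for all $i<j$}
Subtract $f_i+g_j$ from every entry $A_{ij}$. The result is zero above the diagonal and positive below it. After transposing, the argument of Case 1 applies.

\paragraph{Case 3: $f_i+g_j\le0\le f_j+g_i$ for all $i<j$}
Hypothesis \eqref{eq:fool} reads
\begin{equation}\label{eq:ends}
A_{ii}+A_{jj}<f_i+g_j\qquad\text{for } i<j.
\end{equation}
The right side is at most zero, so at most one index has $A_{ii}\ge0$. The right side is also at most $(f_i+g_i)+(f_j+g_j)$, so at most one index has $A_{ii}\ge f_i+g_i$. Hence we can choose $k$ indices that all satisfy
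\begin{equation}\label{eq:middle}
A_{ii}<0\qquad\text{and}\qquad A_{ii}<f_i+g_i.
\end{equation}

We claim that the identity is the unique optimal assignment on these indices. Consider any cycle of length at least two, and split its indices into maximal increasing runs. Each step from one run to the next is a descent and costs zero. A run with a single index $i$ has cost $0>A_{ii}$. A run $i_1<\dots<i_t$ with $t\ge2$ has cost
\[
\sum_{u=1}^{t-1}(f_{i_u}+g_{i_{u+1}})
=(f_{i_1}+g_{i_t})+\sum_{u=2}^{t-1}(f_{i_u}+g_{i_u})
>\sum_{u=1}^{t}A_{i_ui_u},
\]
by \eqref{eq:ends} and \eqref{eq:middle}. So every nontrivial cycle costs strictly more than the diagonal entries it replaces. This proves the claim and the lemma. \qed

\section{Proof of Theorem~\ref{thm:slack}}\label{app:slack}

\paragraph{Upper bound}
Put $r=\theta/4$ and $\delta=\sqrt{r\eta}$. Let $V=\{v\in X:d(v,\C)=r\}$. For $v\in V$ and $s\in[0,1]$, write $v(s)=(1-s)\,\tp(v)+sv$, so that $d(v(s),\C)=sr$. Choose a maximal set $S\subseteq V$ whose midpoints $v(1/2)$ are pairwise $\delta$-far. Start from $\P=\{\tp(v):v\in S\}$, and then run Phase 2 of Section~\ref{sec:alg}.

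We use one identity twice. For $v,v'\in V$ with favorites $c,c'$, put $a=c-c'$ and $b=v-v'$. Expanding the squares gives
\begin{equation}\label{eq:monotone}
\big(|v-c'|^2-r^2\big)+\big(|v'-c|^2-r^2\big)=2\langle a,b\rangle
\le\tfrac12|a+b|^2=2\,|v(\tfrac12)-v'(\tfrac12)|^2.
\end{equation}
Both terms on the left are nonnegative. In particular, $\langle a,b\rangle\ge0$.

\emph{Representation.} If a voter is within $r$ of $\C$, then her proxy is $\theta$-close to her favorite, as in Theorem~\ref{thm:upper}. Let $z$ be any other voter. The point $v$ at distance $r$ from $\tp(z)$ on the segment to $z$ lies in $V$. By maximality, some $v'\in S$ has its midpoint within $\delta$ of $v(1/2)$. By \eqref{eq:monotone}, the proxy $c'=\tp(v')$ satisfies $|v-c'|^2\le r^2+2\delta^2\le(r+\eta)^2$. Hence
\[
|z-p^z|\le|z-v|+|v-c'|\le d(z,\C)+\eta,
\]
so $p^z$ is itself an $\eta$-favorite of $z$.

\emph{Size.} Let $v,v'\in S$ be distinct and let $s,t\in[1/4,3/4]$. Since $\langle a,b\rangle\ge0$,
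\[
|v(s)-v'(s)|=|(1-s)a+sb|\ge|a+b|/4>\delta/2.
\]
Thus $|v(s)-v'(t)|>\delta/2-r|s-t|$. Comparing distances to $\C$ also gives $|v(s)-v'(t)|\ge r|s-t|$. Adding the two bounds gives $|v(s)-v'(t)|>\delta/4$.

The $\delta/8$-neighborhoods of the segments $v([1/4,3/4])$, for $v\in S$, are therefore disjoint. Each has volume $\Omega_D(r\delta^{D-1})$ and lies in $[-1,2]^D$. So
\[
|S|=O_D\big(r^{-1}\delta^{-(D-1)}\big)=O_D\big(\theta^{-(D+1)/2}\eta^{-(D-1)/2}\big).
\]
Phase 2 adds $O_D(\theta^{-D})$ proxies, which is within the same bound because $\eta\le\theta$.

\paragraph{Lower bound}
Choose a set $U$ of $\Omega_D((\theta/\eta)^{(D-1)/2})$ unit vectors with pairwise distances at least $\sqrt{2\eta/\theta}$. Then $\langle u,u'\rangle\le1-\eta/\theta$ for distinct $u,u'\in U$. Pack $\lfloor1/(10\theta)\rfloor^D$ cubes of side $10\theta$ into $X$. For each cube, with center $o$, place candidates at $o$ and at $o+2\theta u$ for all $u\in U$. The number of candidates is at least of the claimed order. We show that all of them must be proxies.

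The voter at $o$ has no $\eta$-favorite other than $o$, and no other candidate is $\theta$-close to $o$. So $o$ is a proxy.

Next consider the voter $v=o+(\theta+\eta)u$. Her distances to $c=o+2\theta u$ and to $o$ are $\theta-\eta$ and $\theta+\eta$. For $u'\ne u$, her squared distance to $o+2\theta u'$ is
\[
(\theta+\eta)^2+4\theta^2-4\theta(\theta+\eta)\langle u,u'\rangle\ge(\theta+\eta)^2+4\eta^2.
\]
Candidates in other cubes are at distance at least $6\theta$. So $c$ is her only $\eta$-favorite, and $o$ is her second choice. If $c$ were not a proxy, she would delegate to $o$, which is $\theta$-far from $c$. \qed

\section{Proof of Proposition~\ref{prop:condorcet}}\label{app:condorcet}

A profile of odd size on a tree has a \emph{median}: a point $\mu$ such that each component of $X\setminus\{\mu\}$ contains fewer than half of the votes. Every connected set that contains a majority must therefore contain $\mu$.

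Let $c=\tp(\mu)$ and let $c'$ be another candidate. The points that prefer $c'$ to $c$ form the cell of $c'$ in $\{c,c'\}$. This cell is connected and avoids $\mu$, so it contains a minority. Hence $\tp(\mu)$ is the Condorcet winner. In the same way, the proxy profile has a median $\mu'$ and Condorcet winner $\tp(\mu')$.

We claim that $\mu$ and $\mu'$ have the same nearest proxy. Let $W$ be the proxy cell containing $\mu$, and suppose that $\mu'\notin W$. Let $T$ be the component of $X\setminus W$ containing $\mu'$. Cells are connected, so $T$ is a union of proxy cells. The set $X\setminus T$ consists of $W$ and the other branches attached to $W$, so it is a connected union of proxy cells too. Each proxy lies in its own cell, so delegation moves no vote between $T$ and $X\setminus T$. One of these two connected sets therefore holds a majority in both profiles, and must contain both $\mu$ and $\mu'$. This is a contradiction.

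Let $p=p^\mu=p^{\mu'}$. Representation holds at every point of $X$, whether or not a voter of the profile is located there. So both $\tp(\mu)$ and $\tp(\mu')$ are $\theta$-close to $\tp(p)$, and hence $2\theta$-close to each other. \qed

\end{document}
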